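\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\done}{\hfill\rule{6pt}{6pt}}
\allowdisplaybreaks

\begin{document}

\title{Conditions for Adaptation to Be Useless for Additive-Noise Two-Way Channels with Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adapting the channel inputs to past outputs does not enlarge the capacity region of the modulo additive-noise two-way channel when its two stationary ergodic noise processes are independent. This paper treats dependent noise. We first find the capacity region under a weaker hypothesis, which also covers Gilbert--Elliott links with a shared state and crossover probabilities at most $1/2$. Next, let the noise be memoryless given a common finite-valued state, and suppose that each direction has nonuniform noise in some state. We give a single-letter condition that is necessary and sufficient for adaptation to be useless for every stationary ergodic state process. For i.i.d.\ noise pairs that enter the two directions one time unit apart, we obtain a single-letter capacity region, which need not be a rectangle. Finally, for an individual binary hidden Markov noise process, we show that it is undecidable whether adaptation is useless.
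\end{abstract}

\section{Introduction}

In Shannon's two-way channel \cite{Shannon61}, two users send messages to each other simultaneously, and each may choose its next input in the light of what it has received so far. For memoryless channels, Shannon bounded the capacity region from inside and outside by regions of the form
\begin{equation}\label{eq:shannon}
R_1\le I(X_1;Y_2|X_2),\qquad R_2\le I(X_2;Y_1|X_1).
\end{equation}
Independent inputs give rates that are achievable without adaptation, and dependent inputs give an outer bound. Both bounds were later improved \cite{Han84,HW89}. Adaptation is known to be useless, in the sense that it leaves the capacity region unchanged, for the Gaussian channel \cite{Han84}, for several deterministic networks \cite{CD14}, and for channels with suitable symmetries \cite{Shannon61,CVA17,WSAL19}.

Less is known when the channel has memory. Song, Alajaji and Linder \cite{SAL16} proved that adaptation is useless for the modulo additive-noise two-user two-way channel (2TWC) whose noise processes are stationary, ergodic and \emph{independent of each other}. They also gave an example with dependent noise in which adaptation helps. Weng, Song, Alajaji and Linder \cite{WSAL19} derived bounds for a wider class of invertible channels with memory, and obtained capacity regions for independent noise. Examples of cancelling correlated noise appear in the work of Kramer \cite{Kramer14} and of Fong and Yeung \cite{FY15}. The standard converse for dependent noise conditions each noise symbol on the past of both processes (cf.\ \cite{WSAL19} and \cite[Example~2]{Kramer14}). It fails to meet the non-adaptive rates as soon as the noise in one direction helps to predict the noise in the other. This is the typical situation when the two links share a fading state.

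In this paper, we prove the following results for the additive-noise 2TWC with dependent noise.
\begin{itemize}
\item Theorem~\ref{th:rect} gives the capacity region when, possibly after a linear filter, each noise process is ergodic and is \emph{autonomous} or \emph{aligned}. Independent processes are autonomous, so \cite[Theorem~1]{SAL16} is a special case. For aligned noise the standard converse can be loose.
\item Theorem~\ref{th:iff}, the main result, concerns noise that is memoryless given a common finite-valued state, where neither direction has uniform noise in all states. Adaptation is useless for every stationary ergodic state process \emph{if and only if} each of the two noise symbols has an aligned kernel or is a sufficient statistic of the noise pair for the state.
\item Theorem~\ref{th:lag} gives the capacity region when the pairs $(Z_{1,i},Z_{2,i+1})$ of noise symbols are i.i.d.\ with an arbitrary law. This class contains the example of \cite[Remark~3]{SAL16}.
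\item Theorem~\ref{th:undec} shows that no algorithm decides whether adaptation is useless for a given binary hidden Markov noise. This is why Theorem~\ref{th:iff} quantifies over the state process.
\end{itemize}

Several ideas come from earlier work. Erez and Zamir \cite{EZ00} showed that state information at the transmitter of a one-way additive channel is best used to minimize the entropy of a noise prediction error. Alignment adapts their notion of a predictor that is optimal for all state weights, and our converse for aligned noise is a two-way counterpart of their result on instantaneous prediction. The necessity part of Theorem~\ref{th:iff} uses a wiretap code of Wyner \cite{Wyner75} as the \emph{state process}. Theorem~\ref{th:lag} uses Shannon strategies \cite{Shannon58}. Probabilistic automata were used by Elkouss and P\'erez-Garc\'ia \cite{EP18} to prove uncomputability for one-way channels whose input drives the state, whereas our inputs have no effect on the noise.

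Section~\ref{sec:model} describes the models. Sections~\ref{sec:rect}--\ref{sec:undec} prove the four theorems in order, and Section~\ref{sec:conc} lists what remains open.

\section{Channel Models}\label{sec:model}

Logarithms are to base 2, $h$ is the binary entropy function, and $\bar H$ denotes entropy rate. Channel symbols lie in $\cQ=\{0,\dots,q-1\}$ and are combined modulo $q$. For $j\in\{1,2\}$ we put $j'=3-j$. We write $Z_{j,i}^n=(Z_{j,i},\dots,Z_{j,n})$ and $Z_j^n=Z_{j,1}^n$. The subscript ``$<i$'' denotes the infinite past before time $i$.

\subsection{Discrete Additive-Noise 2TWC}

In the model of \cite{SAL16}, user $j$ receives $X_{1,i}+X_{2,i}+Z_{j,i}$ at time $i$. Since it can subtract its own input, we use the equivalent form
\begin{equation}\label{eq:channel}
Y_{1,i}=X_{2,i}+Z_{1,i},\qquad Y_{2,i}=X_{1,i}+Z_{2,i}.
\end{equation}
The process $\bZ_i=(Z_{1,i},Z_{2,i})$, $i\in\mathbb Z$, is stationary and independent of the messages. Its components $Z_1$ and $Z_2$ are ergodic and may depend on each other.

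\begin{definition}
In an $(n,M_1,M_2)$ code, the messages $W_j$ are independent and uniform on $\{1,\dots,M_j\}$. User $j$ sends $X_{j,i}=f_{j,i}(W_j,Y_j^{i-1})$ for $1\le i\le n$ and estimates $W_{j'}$ from $(W_j,Y_j^n)$. The code is \emph{non-adaptive} if each $X_{j,i}$ depends on $W_j$ only.
\end{definition}

\begin{definition}
A pair $(R_1,R_2)$ of nonnegative rates is \emph{achievable} if some sequence of codes with $\log M_j\ge nR_j$ has both error probabilities tending to zero. The \emph{capacity region} $\cC$ is the closed convex hull of the achievable pairs.
\end{definition}

We use the following classical fact; see, e.g., \cite{Alajaji95}.

\smallskip\noindent
(F1) \emph{The one-way channel $Y_i=X_i+E_i$ with stationary ergodic noise $E$ has capacity $\log q-\bar H(E)$.}
\smallskip

A non-adaptive code is a pair of one-way codes. Such codes therefore yield exactly the rectangle
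\[
\cC_0=[0,\log q-\bar H(Z_2)]\times[0,\log q-\bar H(Z_1)].
\]
We say that \emph{adaptation is useless} if $\cC=\cC_0$.

\subsection{Autonomous and Aligned Noise}

\begin{definition}\label{def:kernel}
A kernel $K(z|s)$ from a finite or countable set $\cS$ to $\cQ$ is \emph{aligned} if
\[
H(Z+\phi(S))\ge H(Z)
\]
for every map $\phi:\cS\to\cQ$ and every law of $S$, where $Z$ has law $K(\cdot|S)$ given $S$.
\end{definition}

\begin{lemma}\label{lem:aligned}
(a) Let $K$ be aligned. If $C\in\cQ$ and $V$ are discrete random variables with $\Pr\{Z=z|C,V,S\}=K(z|S)$, then $H(Z+C|V)\ge H(Z|V)$.

(b) If a single ordering of $\cQ$ makes every row $K(\cdot|s)$ nonincreasing, then $K$ is aligned.

(c) For $q=2$, $K$ is aligned if and only if there are no $s,s'$ with $K(1|s)<1/2<K(1|s')$.
\end{lemma}

\emph{Proof:} (a) By conditioning on $V=v$, we may assume that $V$ is constant. Let $\Phi$ be a random map, independent of $(S,Z)$, such that $\Phi(s)$ has the law of $C$ given $S=s$. Then $(Z,\Phi(S))$ has the law of $(Z,C)$. Hence $H(Z+C)\ge H(Z+\Phi(S)|\Phi)\ge H(Z)$.

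(b) Let $z_1,\dots,z_q$ be the ordering. For any set $D$ of $r$ symbols and any $s$,
\[
\Pr\{Z+\phi(s)\in D|S=s\}\le\textstyle\sum_{l\le r}K(z_l|s).
\]
Averaging over $s$ shows that the law of $Z$ majorizes that of $Z+\phi(S)$. The claim follows since entropy is Schur-concave.

(c) If there are no such states, (b) applies. Otherwise some law on $\{s,s'\}$ makes $Z$ uniform. Taking $\phi(s)=0$ and $\phi(s')=1$ gives $\Pr\{Z+\phi(S)=1\}<1/2$, which lowers the entropy. \done

\smallskip
A \emph{residual pair} of the noise is a pair of processes
\begin{equation}\label{eq:res}
N_{j,i}=Z_{j,i}+\sum_{k=1}^d\big(a_{j,k}Z_{j,i-k}+b_{j,k}Z_{j',i-k}\big),
\end{equation}
$j=1,2$, with fixed $d\ge0$ and $a_{j,k},b_{j,k}\in\cQ$. The choice $d=0$ gives the noise itself.

\begin{definition}\label{def:proc}
The process $N_j$ is \emph{autonomous} if $H(N_{j,i}|\bZ_{<i})=\bar H(N_j)$. It is \emph{aligned} if there are an aligned kernel $K$ and a process $\bS=\{S_i\}_{i\in\mathbb Z}$, jointly distributed with the noise, such that for all $i$ and $z$,
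\begin{equation}\label{eq:alignedproc}
\Pr\{N_{j,i}=z\,|\,\bS,\bZ_{<i}\}=K(z|S_i).
\end{equation}
\end{definition}

Since $\bar H(Z_j)=H(Z_{j,i}|Z_{j,<i})$, the process $Z_j$ is autonomous exactly when $Z_{j',<i}-Z_{j,<i}-Z_{j,i}$ is a Markov chain.

\subsection{Noise with a Common State}\label{sub:state}

Let $\cS$ be finite, and let $K(z_1,z_2|s)$ be a kernel with marginals $K_1(z_1|s)$ and $K_2(z_2|s)$. Let $\bS$ be a stationary ergodic process on $\cS$, which neither user observes. Given $\bS$, the pairs $\bZ_i$ are independent with laws $K(\cdot,\cdot|S_i)$. The noise is the output of a memoryless channel with a stationary ergodic input, so it is stationary and ergodic.

We call $Z_j$ \emph{sufficient} if, for some kernel $L$ and all $z_1,z_2,s$,
\begin{equation}\label{eq:suff}
K(z_1,z_2|s)=K_j(z_j|s)L(z_{j'}|z_j).
\end{equation}
We call $K$ \emph{nondegenerate} if each of $K_1$ and $K_2$ has a nonuniform row. This only excludes channels in which one direction carries no information, whatever the state process and the code.

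\section{Capacity Region with Autonomous or Aligned Noise}\label{sec:rect}

\begin{theorem}\label{th:rect}
Suppose the noise has a residual pair in which each $N_j$ is ergodic and is autonomous or aligned. Then $\cC$ is the set of rate pairs with
\begin{align*}
R_1&\le\log q-\bar H(N_2),\\
R_2&\le\log q-\bar H(N_1).
\end{align*}
In particular, adaptation is useless if each of $Z_1,Z_2$ is autonomous or aligned.
\end{theorem}

\subsection{Achievability}

Both users first send $d$ zeros. By stationarity we may label these times $1-d,\dots,0$. For $i\ge1$ define
\begin{align*}
\tilde Y_{j,i}&=Y_{j,i}+\sum_{k=1}^d\big(a_{j,k}Y_{j,i-k}-b_{j,k}X_{j,i-k}\big),\\
\tilde X_{j',i}&=X_{j',i}+\sum_{k=1}^d\big(a_{j,k}X_{j',i-k}-b_{j,k}Y_{j',i-k}\big).
\end{align*}
Substituting $Z_{j,i}=Y_{j,i}-X_{j',i}$ and $Z_{j',i}=Y_{j',i}-X_{j,i}$ into \eqref{eq:res} gives
\[
\tilde Y_{j,i}=\tilde X_{j',i}+N_{j,i},\qquad j=1,2.
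\]
User $j$ can compute $\tilde Y_{j,i}$. The sum in $\tilde X_{j',i}$ involves only the past of user $j'$, who can thus give $\tilde X_{j',i}$ any desired value by choosing $X_{j',i}$. The users therefore have two simultaneous one-way channels with noises $N_2$ and $N_1$, and (F1) gives the stated rates. \done

\subsection{Converse}

By symmetry it is enough to bound $R_1$. Fano's inequality gives, with $\epsilon_n\to0$,
\begin{align*}
nR_1&\le I(W_1;Y_2^n|W_2)+n\epsilon_n\\
&\le n\log q-H(Y_2^n|W_1,W_2)+n\epsilon_n.
\end{align*}
Fix the values of both messages. This does not change the law of the noise, and it suffices to prove that
\begin{equation}\label{eq:goal}
H(Y_2^n)\ge n\bar H(N_2).
\end{equation}
By induction on $i$, the inputs up to time $i$ and the outputs up to time $i-1$ are functions of $\bZ_{<i}$. Hence
\[
Y_{2,i}=N_{2,i}+C_i,
\]
where $C_i=X_{1,i}+(Z_{2,i}-N_{2,i})$ is a function of $\bZ_{<i}$.

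If $N_2$ is autonomous, the standard argument applies:
\[
H(Y_2^n)\ge\sum_{i=1}^nH(N_{2,i}+C_i|\bZ_{<i})=n\bar H(N_2).
\]

Now let $N_2$ be aligned. We replace the outputs by residuals one at a time, starting from the last. Define
\[
G_i=H(Y_2^i,N_{2,i+1}^n),\qquad V_i=(Y_2^{i-1},N_{2,i+1}^n).
\]
By the chain rule,
\begin{equation}\label{eq:hybrid}
G_i-G_{i-1}=H(N_{2,i}+C_i|V_i)-H(N_{2,i}|V_i).
\end{equation}
For $l<k$, the symbol $N_{2,l}$ is a function of $\bZ_{<k}$. Applying \eqref{eq:alignedproc} at times $n,n-1,\dots,i$ therefore gives
\[
\Pr\{N_{2,i}^n=z_i^n\,|\,\bS,\bZ_{<i}\}=\prod_{k=i}^nK(z_k|S_k).
\]
Thus $N_{2,i}$ has law $K(\cdot|S_i)$ given $(\bS,\bZ_{<i},N_{2,i+1}^n)$. This triple determines $(C_i,V_i,S_i)$, so Lemma~\ref{lem:aligned}(a) shows that \eqref{eq:hybrid} is nonnegative. Consequently
\[
H(Y_2^n)=G_n\ge G_0=H(N_2^n)\ge n\bar H(N_2),
\]
which is \eqref{eq:goal}. \done

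\begin{remark}
If $Z_1$ and $Z_2$ are independent, or if the pairs $\bZ_i$ are i.i.d., then both processes are autonomous. Taking $d=0$ recovers Theorem~1 and Remark~2 of \cite{SAL16}.
\end{remark}

\begin{remark}
Consider two binary links that are conditionally independent given a common Gilbert--Elliott state, each with crossover probabilities $0<p_G<p_B\le1/2$. Both noises are aligned, so adaptation is useless. Suppose the state chain has positive transition probabilities and is not i.i.d. Then $Z_{j',i-1}$ changes the posterior law of $S_{i-1}$, and hence that of $Z_{j,i}$. So neither noise is autonomous, and the standard converse is loose in both directions.
\end{remark}

\begin{remark}
Let $q=2$, let $Z_1$ be any stationary ergodic process, and fix $d\ge1$. Given $Z_1$, let the $Z_{2,i}$ be independent and equal to 1 with probability $p(Z_{1,i-d})$. Put $c=1$ if $p(0)$ and $p(1)$ lie strictly on opposite sides of $1/2$, and $c=0$ otherwise. Then $N_1=Z_1$ is autonomous, and $N_{2,i}=Z_{2,i}+cZ_{1,i-d}$ is ergodic and aligned with $S_i=Z_{1,i-d}$. Theorem~\ref{th:rect} thus gives the capacity region of every such channel.
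\end{remark}

\section{A Necessary and Sufficient Condition for Noise with a Common State}\label{sec:iff}

\begin{theorem}\label{th:iff}
Let $K$ be a nondegenerate kernel as in Section~\ref{sub:state}. Adaptation is useless for every stationary ergodic state process if and only if
\begin{equation}\label{eq:cond}
\text{for each $j$, $K_j$ is aligned or $Z_j$ is sufficient.}
\end{equation}
If \eqref{eq:cond} fails, then $\cC\ne\cC_0$ for some state process that is a function of an irreducible finite Markov chain.
\end{theorem}

\subsection{Sufficiency}

If $K_j$ is aligned, then $Z_j$ satisfies \eqref{eq:alignedproc} with kernel $K_j$. If $Z_j$ is sufficient, then $Z_{j'}$ is the output of the memoryless channel $L$ with input $Z_j$. In that case $Z_{j',<i}-Z_{j,<i}-Z_{j,i}$ is a Markov chain, so $Z_j$ is autonomous. Theorem~\ref{th:rect} now gives $\cC=\cC_0$. Nondegeneracy is not needed for this part. \done

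\subsection{Necessity}

By symmetry, assume that $K_2$ is not aligned and $Z_2$ is not sufficient. We construct a state process that announces one of its future symbols. The announcement can be read from the two noises together but is hidden from $Z_2$ alone. User~2 echoes what it receives, so user~1 can read the announcement and reduce the entropy of a later noise symbol.

\emph{1) A useful shift.} Since $K_2$ is not aligned, there are a law $\mu$ on $\cS$ and a map $\phi$ such that
\begin{equation}\label{eq:delta}
\delta=H(Z)-H(Z+\phi(T))>0
\end{equation}
when $T\sim\mu$ and $Z\sim K_2(\cdot|T)$. By continuity we may assume that all values of $\mu$ are multiples of $2^{-r}$ for some $r\ge1$. Fix $\epsilon\in(0,1/4)$ with
\begin{equation}\label{eq:eps}
\epsilon+\eta\le\delta/2,\quad\text{where }\eta=h(2\epsilon)+2\epsilon\log q.
\end{equation}
A kernel with identical rows is aligned, so there are states $s',s''$ with $K_2(\cdot|s')\ne K_2(\cdot|s'')$. By nondegeneracy, $K_1(\cdot|s^*)$ is nonuniform for some state $s^*$.

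\emph{2) The announcement.} Regard $K$ as a memoryless channel with input $S$. Wyner's theorem \cite{Wyner75}, for a receiver that sees $(Z_1,Z_2)$ and a wiretapper that sees $Z_2$, reads as follows.

\smallskip\noindent
(F2) \emph{If $0<R<\max_{P_S}I(S;Z_1|Z_2)$, there are stochastic encoders that map a uniform message $M$ of $\lfloor mR\rfloor$ bits to $S^m$ such that, as $m\to\infty$, $M$ can be decoded from $(Z_1^m,Z_2^m)$ with vanishing error probability and $I(M;Z_2^m)/m\to0$.}
\smallskip

For uniform $S$, the equality $I(S;Z_1|Z_2)=0$ would imply \eqref{eq:suff} for $j=2$. Hence (F2) applies with some $R>0$. Take $g=\lfloor mR/r\rfloor$ disjoint groups $M^{(1)},\dots,M^{(g)}$ of $r$ message bits. They are independent, so
\[
\min_l I(M^{(l)};Z_2^m)\le \frac1g I(M;Z_2^m)\longrightarrow0.
\]
Let $T$ be a function of a minimizing group that has law $\mu$. For a large $m$, fixed from now on, we obtain a joint law of $(T,S^m)$ and a function $\psi$ such that
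\begin{equation}\label{eq:gadget}
I(T;Z_2^m)\le\epsilon,\qquad\Pr\{\psi(Z_1^m,Z_2^m)\ne T\}\le\epsilon.
\end{equation}

\emph{3) The state process.} The memoryless additive channel with noise law $K_1(\cdot|s^*)$ has positive capacity. For all large $k$ it has a code of length $k$ with $q^m$ codewords and maximal error probability at most $\epsilon$. Call it the \emph{echo code}, and choose $k$ so that $\ell=m+k+3$ is prime. A \emph{frame} is the random word
\[
\big(S^m,\ \underbrace{s^*,\dots,s^*}_{k},\ s',\ s'',\ T\big)\in\cS^\ell.
\]
Let $\bS$ be a concatenation of i.i.d.\ frames, shifted by an independent offset that is uniform modulo $\ell$. The current frame and the position within it form a stationary irreducible finite Markov chain. Hence $\bS$ is stationary and ergodic.

Given the offset, the noise blocks of different frames are i.i.d. Below, time indices refer to positions within one frame. The offset has finite entropy, so
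\begin{equation}\label{eq:framerate}
\bar H(Z_j)=H(Z_j^\ell)/\ell,\qquad j=1,2.
\end{equation}

\emph{4) Coding with a known offset.} In each frame, user~1 conveys a block $U^\ell\in\cQ^\ell$ as follows.
\begin{itemize}
\item At positions $i<\ell$, user~1 sends $U_i$.
\item At positions $m+1,\dots,m+k$, user~2 sends $Y_2^m=U^m+Z_2^m$ with the echo code. Elsewhere it sends zeros, so user~1 observes $Z_1^m$.
\item User~1 decodes the echo, subtracts $U^m$, and applies $\psi$ to obtain an estimate $\hat T$. At position $\ell$ it sends $U_\ell+\phi(\hat T)$.
\end{itemize}
The noise during the echo is independent of $U^\ell$ and of the earlier noise. Thus $\Pr\{\hat T\ne T\}\le2\epsilon$ by \eqref{eq:gadget}.

Over successive frames this procedure defines a memoryless channel from $U^\ell$ to $Y_2^\ell$. Let $U^\ell$ be uniform. Then
\begin{align}
H(U^\ell|Y_2^\ell)&\le H(Y_2^\ell-U^\ell)\nonumber\\
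&\le H(Z_2^{\ell-1})+H(Z_{2,\ell}+\phi(\hat T))\nonumber\\
&\le H(Z_2^{\ell-1})+H(Z_{2,\ell}+\phi(T))+\eta\label{eq:n1}\\
&=H(Z_2^\ell)+I(Z_{2,\ell};Z_2^{\ell-1})-\delta+\eta\label{eq:n2}\\
&\le H(Z_2^\ell)-\delta/2.\label{eq:n3}
\end{align}
Here \eqref{eq:n1} follows from Fano's inequality and \eqref{eq:n2} from \eqref{eq:delta}. For \eqref{eq:n3}, observe that $Z_{2,\ell}-T-Z_2^{\ell-1}$ is a Markov chain and that $Z_{2,m+1}^{\ell-1}$ is independent of $(T,Z_2^m)$. Hence $I(Z_{2,\ell};Z_2^{\ell-1})\le I(T;Z_2^m)\le\epsilon$, and \eqref{eq:eps} applies.

By \eqref{eq:framerate} and the coding theorem for memoryless channels, an outer code across frames achieves every rate
\begin{equation}\label{eq:gain}
R_1<\log q-\bar H(Z_2)+\frac{\delta}{2\ell}.
\end{equation}

\emph{5) Learning the offset.} For blocklength $n$, let $\nu=\lceil\sqrt n\,\rceil$. Both users begin with $\nu$ zeros, so user~2 observes its noise. The list of the laws of $Z_{2,1},\dots,Z_{2,\ell}$ is not constant, because the frame contains $s'$ and $s''$. Since $\ell$ is prime, the $\ell$ cyclic shifts of this list are distinct. Given the offset, the samples in each residue class modulo $\ell$ are i.i.d. Their empirical laws therefore identify the offset with probability tending to one.

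In the next $\nu$ channel uses, user~2 reports its estimate. The frame contains $s^*$, so $\bar H(Z_1)<\log q$ by \eqref{eq:framerate}. By (F1), there are one-way codes of length $\nu$ with $\ell$ codewords and vanishing error probability. By the union bound, with probability tending to one the noise is such that all $\ell$ codewords would be decoded correctly. The dependence of the estimate on the noise is therefore harmless.

The users then run step 4 on $\lfloor(n-2\nu)/\ell\rfloor-1$ frames, using their estimates of the offset. Outside an event of vanishing probability, this run coincides with the run that uses the true offset. Hence $(R_1,0)$ is achievable for every $R_1\ge0$ satisfying \eqref{eq:gain}, and $\cC\ne\cC_0$. \done

\begin{corollary}\label{cor:binary}
Let $q=2$ and $K=K_1K_2$, with crossover probabilities $p_j(s)=K_j(1|s)\in(0,1)$. Adaptation is useless for every stationary ergodic state process if and only if one of $p_1,p_2$ is constant, or neither takes values strictly on both sides of $1/2$.
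\end{corollary}

\emph{Proof:} Here $Z_j$ is sufficient exactly when $p_{j'}$ is constant. If $p_j$ is constant, then $K_j$ is aligned and $Z_{j'}$ is sufficient, so the sufficiency part applies. If neither is constant, then $K$ is nondegenerate and \eqref{eq:cond} requires both marginals to be aligned. Lemma~\ref{lem:aligned}(c) completes the proof. \done

\begin{remark}
A gain does not require one link to reveal more about the state than the other. Two statistically identical, conditionally independent links with crossover probabilities $0.01$ and $0.51$ gain from adaptation for some state process. With $0.01$ and $0.50$ they never do.
\end{remark}

\section{Capacity Region with Staggered Noise Pairs}\label{sec:lag}

The regions in Theorem~\ref{th:rect} are rectangles. We now show that dependent noise can also create a tradeoff between the two rates, because the data sent to a user can conceal the noise that this user needs to observe.

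\begin{theorem}\label{th:lag}
Let $(B_i,A_i)=(Z_{1,i},Z_{2,i+1})$, $i\in\mathbb Z$, be i.i.d.\ copies of an arbitrary pair $(B,A)$ on $\cQ^2$. Then $\cC$ is the convex hull of the rate pairs satisfying
\begin{align}
R_1&\le\log q-H(A+t(X+B)|X),\label{eq:lag1}\\
R_2&\le H(X+B)-H(B),\label{eq:lag2}
\end{align}
for some map $t:\cQ\to\cQ$ and some $X\in\cQ$ independent of $(B,A)$. Adaptation is useless if and only if $H(A+t(B))\ge H(A)$ for every $t$.
\end{theorem}

\subsection{Achievability}

Fix $t$, and let user~1 send $X_{1,1}=0$ and $X_{1,i+1}=U_i+t(Y_{1,i})$. This creates a memoryless two-way channel with inputs $(U_i,X_{2,i})$ and outputs
\begin{align*}
Y_{1,i}&=X_{2,i}+B_i,\\
Y_{2,i+1}&=U_i+t(X_{2,i}+B_i)+A_i.
\end{align*}
Apply Shannon's inner bound \eqref{eq:shannon} with $U$ uniform and $X_2$ distributed as $X$. It is achieved by codes in which $U_i$ and $X_{2,i}$ depend on the messages only, so the delay in the second output costs just one channel use. The resulting rates are \eqref{eq:lag1} and \eqref{eq:lag2}. \done

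\subsection{Converse}

For $1\le i<n$, define
\[
J_i=(W_1,Y_1^{i-1}),\qquad D_i=(J_i,W_2,Y_2^i),
\]
and let $t_i(y)=f_{1,i+1}(W_1,Y_1^{i-1},y)$. The map $t_i$ is determined by $J_i$, and $X_{2,i}$ is determined by $D_i$. By \eqref{eq:channel} and induction, $D_i$ is a function of the messages and of the pairs $(B_k,A_k)$ with $k<i$. It is therefore independent of $(B_i,A_i)$. Put
\begin{align*}
\rho_{1,i}&=\log q-H(A_i+t_i(X_{2,i}+B_i)|X_{2,i},J_i),\\
\rho_{2,i}&=H(X_{2,i}+B_i|J_i)-H(B).
\end{align*}
Since conditioning reduces entropy, this independence gives
\begin{align*}
I(W_1;Y_{2,i+1}|W_2,Y_2^i)&\le\log q-H(Y_{2,i+1}|D_i)=\rho_{1,i},\\
I(W_2;Y_{1,i}|J_i)&\le H(Y_{1,i}|J_i)-H(Y_{1,i}|D_i)=\rho_{2,i}.
\end{align*}
The chain rule and Fano's inequality now yield
\[
nR_j\le\sum_{i=1}^{n-1}\rho_{j,i}+\log q+n\epsilon_n,\qquad j=1,2.
\]
Given any value of $J_i$, the map $t_i$ is fixed and $X_{2,i}$ is independent of $(B_i,A_i)$. Thus $(\rho_{1,i},\rho_{2,i})$ lies in the convex hull described in the theorem. That hull is compact and is closed under decreasing either rate, so letting $n\to\infty$ proves the converse.

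The largest $R_2$ in the region is $\log q-H(B)$. The entropy in \eqref{eq:lag1} is an average of terms $H(A+t(x+B))$, so the largest $R_1$ is $\log q-\min_tH(A+t(B))$, attained with $X=0$. Comparing these values with $\cC_0\subseteq\cC$ proves the last assertion. \done

\begin{remark}
Let $q=3$, let $B$ have law $(\frac12,\frac14,\frac14)$, and let $A=B^2$. The entropy in \eqref{eq:lag1} vanishes exactly when $t(y)+(y-x)^2$ is constant in $y$ for each $x$ in the support of $X$. This is possible for one value of $x$. It is impossible for two, since $(y-x)^2-(y-x')^2$ is not constant for $x\ne x'$. Hence $(\log3,0)\in\cC$, but $R_1=\log3$ forces $R_2=0$. As $(0,\log3-\frac32)\in\cC$, the region is not a rectangle.
\end{remark}

\section{Undecidability for an Individual Noise Process}\label{sec:undec}

\begin{theorem}\label{th:undec}
Let $q=2$. No algorithm takes as input an irreducible finite Markov chain with rational transition probabilities and a map from its states to $\cQ^2$, and decides whether adaptation is useless for the resulting stationary noise.
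\end{theorem}

\emph{Proof:} A probabilistic automaton has finitely many states, a start state, an accepting state, and a rational stochastic transition matrix for each of the letters 0 and 1. Let $\alpha(w)$ be the probability that it is in the accepting state after reading the word $w$. We use the following result of Condon and Lipton \cite{CL89}, in the form of \cite[Theorem~1]{Rote24}.

\smallskip\noindent
(F3) \emph{It is undecidable whether a given automaton has a word $w$ with $\alpha(w)>1/2$.}
\smallskip

Let $Z_1$ be a concatenation of blocks $(1,1,0,u,0,v,0)$ with a uniform offset modulo 7, where all bits $u,v$ are independent and fair. The pattern $11$ occurs only at the start of a block. A block with $u=0$ feeds the letter $v$ to the automaton. A block with $u=1$ is a \emph{test}, after which the automaton is restarted.

The bits of $Z_2$ are drawn with fresh randomness and equal 1 with probability $1/3$, with one exception. At the last position of a test that finds the automaton in its accepting state, the probability is $(1+(-1)^v)/3$.

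The position in the block, the bits $u,v$, the automaton state and the current noise pair form a finite Markov chain with rational transitions. A restart can be reached from every state, and the law after a restart is fixed. The states reachable after a restart thus form an irreducible chain, which can be computed from the automaton and generates the noise.

Given the whole process $Z_1$, the runs of the automaton between tests are independent. So the bits $Z_{2,i}$ are conditionally independent, and they equal 1 with probability
\[
S_i=\begin{cases}\frac13\big(1+(-1)^v\alpha(w)\big)&\text{at the end of a test,}\\[2pt] \frac13&\text{otherwise,}\end{cases}
\]
where $w$ is the word read since the previous test. Each $S_i$ takes countably many values and is a function of $Z_{1,<i}$. Hence $Z_{2,<i}-Z_{1,<i}-Z_{1,i}$ is a Markov chain, and $Z_1$ is autonomous.

Suppose that $\alpha(w)\le1/2$ for all $w$. Then $S_i\le1/2$, so $Z_2$ is aligned by Lemma~\ref{lem:aligned}(c). By Theorem~\ref{th:rect}, adaptation is useless.

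Suppose instead that $\alpha(w^*)>1/2$, and put $p=(1+\alpha(w^*))/3>1/2$. The bit $v$ of each test affects only one symbol of $Z_2$. Averaging over these bits shows that $Z_2$ is i.i.d.\ with $\bar H(Z_2)=h(1/3)$.

Let $F_i$ be the event that the symbols of $Z_1$ just before time $i$ spell a test, then the blocks for $w^*$, then the first six symbols of a test with $v=0$. This event depends on a finite window and has some probability $\pi>0$. On $F_i$ we have $S_i=p$. Let user~2 send zeros, so that user~1 observes $Z_1$. After a finite initial wait, user~1 adds 1 to its input whenever $F_i$ occurs. The effective noise $E_i=Z_{2,i}+\mathbf 1_{F_i}$ is stationary and ergodic, and
\[
\Pr\{E_i=1\}=\tfrac13-\pi(2p-1)<\tfrac13.
\]
Thus $\bar H(E)\le H(E_i)<\bar H(Z_2)$, and (F1) gives $\cC\ne\cC_0$. An algorithm as in the theorem would therefore contradict (F3). \done

\section{Conclusion}\label{sec:conc}

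For the additive-noise 2TWC, independence of the noise processes can be weakened to the requirement that each be autonomous or aligned. For nondegenerate common-state kernels, the single-letter form \eqref{eq:cond} of this requirement is exactly what makes adaptation useless for all stationary ergodic state processes. For individual binary hidden Markov noise there is no decidable criterion. We also found capacity regions for channels on which adaptation helps, including regions that are not rectangles. We have not determined the capacity region for arbitrary stationary noise, or the analogue of Theorem~\ref{th:iff} for degenerate kernels. Dependent noise in the multiple access/degraded broadcast channel of \cite{SAL16} is also left open.

\end{document}
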